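# ELEMENTARY PROOFS OF THE $P_\#$-CRITERIA FOR GROUP INVERTIBLE LYAPUNOV AND STEIN TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jeyaraman, Bisht and Sivakumar showed that a Lyapunov transformation $L_A$ having a group inverse has the $P_\#$-property exactly when $A$ is semipositive stable. For a Stein transformation $S_A$ having a group inverse, the corresponding condition is $\rho(A)\le 1$. We give short, self-contained proofs of both theorems, with all their equivalent conditions, for real and complex matrices together. Each proof rests on one matrix identity, followed by a trace or a determinant. No earlier complementarity result and no Perron–Frobenius theorem is used. We also reprove their theorem on self-adjoint $Z$-transformations and show that self-adjointness cannot be dropped from it.

**Keywords:** Semidefinite Linear Complementarity Problem, $P_\#$-property, w-P property, Lyapunov Transformation, Stein Transformation, Group Inverse.

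**MSC:** 90C33, 15A09.

## 1. INTRODUCTION

Let $V$ be the space $H^n$ of complex hermitian matrices or the space $S^n$ of real symmetric matrices, with $\langle X,Y\rangle=tr(XY)$. We write $X\ge0$ when $X$ is positive semidefinite. For a linear map $L:V\to V$ and $Q\in V$, the *semidefinite linear complementarity problem* asks for $X\ge 0$ with $L(X)+Q\ge0$ and $\langle X,L(X)+Q\rangle=0$. Two standard choices of $L$ are the *Lyapunov* and *Stein transformations*
$$L_A(X)=AX+XA^*,\qquad S_A(X)=X-AXA^*.$$
Here $A$ is an $n\times n$ matrix, complex if $V=H^n$ and real if $V=S^n$.

The map $L$ has the *P-property* if $XL(X)=L(X)X\le0$ forces $X=0$. Gowda and Song [2] proved that $L_A$ has this property precisely when all eigenvalues of $A$ have positive real part. Gowda and Parthasarathy [1] obtained the condition $\rho(A)<1$ for $S_A$, where $\rho$ is the spectral radius. Tao [7, 8] treated the corresponding non-strict conditions by means of the w-P properties.

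Jeyaraman, Bisht and Sivakumar [5] considered versions of these properties restricted to the range of $L$. Their two main results, Theorems 3.11 and 3.16 of [5], characterize them for $L_A$ and $S_A$ when the group inverse exists. In both results, sufficiency of the eigenvalue condition is quoted from Tao. For $L_A$, necessity is derived from the Schneider–Vidyasagar theorem [6], a shift by $\epsilon I$, and the characterization of positive stability in [2, 3].

The aim of this note is to prove both results (Theorems 3.1 and 3.2) without any of these tools. With $Y=L_A(X)$ commuting with $X$, and with $Y=S_A(X)$, respectively, we use
$$AX^2=X(Y-A^*X),\qquad (AXA^*)^2=X^2+Y^2-(XY+YX).$$
Under the hypotheses, each identity shows that $A$ preserves the range of $X$. On that subspace, a trace or a determinant gives $Y=0$. A single eigenvector proves both converses.

Several ideas here are not new. As I recall it, the proof in [2] also ends with the trace of $A$ on the range of $X$, which it reaches by diagonalizing $X$ and $Y$ simultaneously and comparing blocks. The first identity replaces that work. I associate the use of determinants for $S_A$ with [1]. The eigenvector test appears, for $S_A$ on $H^n$, in the proof of [5, Theorem 3.16]. I did not have the full texts of [1, 2, 7, 8], so I cannot offer a line-by-line comparison with them. What is claimed is a shorter route, not a new underlying principle.

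Section 2 contains the definitions and three elementary observations. The two main theorems are proved in Section 3. Section 4, on which the main proofs do not depend, concerns $Z$-transformations.

## 2. PRELIMINARIES

We denote range and null space by $R(\cdot)$ and $N(\cdot)$. Matrices, real or not, act on $\mathbb C^n$. A matrix is *semipositive stable* if its eigenvalues have nonnegative real parts, and *generalized Schur stable* if its spectral radius is at most $1$.

**Definition 2.1.** A linear map $L:V\to V$ has one of the following properties if the corresponding implication holds for all $X\in R(L)$, where $Y=L(X)$.

| Property | Implication |
|---|---|
| pseudo Jordan w-P | $XY+YX\le0\implies Y=0$ |
| pseudo w-P | $XY=YX\le0\implies Y=0$ |
| $P_\#$ | $XY=YX\le0\implies X=0$ |
| pseudo SSM | $X\ge0,\ XY=YX\le0\implies X=0$ |

If the first or the second implication holds for all $X\in V$, then $L$ has the *Jordan w-P* or the *w-P property*, respectively.

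The *group inverse* of $L$, if there is one, is the linear map $L^\#$ that commutes with $L$ and satisfies $LL^\#L=L$ and $L^\#LL^\#=L^\#$.

**Lemma 2.2.** *If $L^\#$ exists, then the pseudo w-P property implies the $P_\#$-property.*

*Proof.* For $X\in R(L)$ we have $X=L^\#L(X)$. So $L(X)=0$ gives $X=0$. □

**Lemma 2.3.** *Let $X\ne0$ be hermitian with $AR(X)\subseteq R(X)$. After a unitary change of basis,*
$$X=X_1\oplus0,\qquad L_A(X)=L_B(X_1)\oplus0,\qquad S_A(X)=S_B(X_1)\oplus0,$$
*where $X_1$ is invertible and every eigenvalue of $B$ is an eigenvalue of $A$.*

*Proof.* Extend an orthonormal basis of $R(X)$ to one of $\mathbb C^n$. Then $X=X_1\oplus 0$ with $X_1$ invertible, and $A=\begin{pmatrix}B&*\\0&*\end{pmatrix}$. Hence $AX=BX_1\oplus0$ and $AXA^*=BX_1B^*\oplus0$. □

**Lemma 2.4.** *Let $\lambda$ be an eigenvalue of $A$. If $\mathrm{Re}\,\lambda<0$, then $L_A$ has none of the properties in Definition 2.1. If $|\lambda|>1$, the same holds for $S_A$.*

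*Proof.* Let $Au=\lambda u$ with $u\neq0$. Take $X=uu^*$ if $V=H^n$, and $X=uu^*+\bar u\bar u^*$ if $V=S^n$. Then $0\ne X\ge0$ and
$$L_A(X)=(2\,\mathrm{Re}\,\lambda)X,\qquad S_A(X)=(1-|\lambda|^2)X.$$
So the map $L$ in question satisfies $Y=L(X)=\mu X$ with $\mu<0$. Thus $X\in R(L)$ and $XY=YX=\mu X^2\le0$, while $X$ and $Y$ are nonzero. □

## 3. $P_\#$-PROPERTY

We begin with the Lyapunov transformation. The next result is [5, Theorem 3.11], together with its real version.

**Theorem 3.1.** *Suppose that $L_A^\#$ exists. Then the following are equivalent:*

*(i) $A$ is semipositive stable.*
*(ii) $L_A$ has the pseudo w-P property.*
*(iii) $L_A$ has the $P_\#$-property.*
*(iv) $L_A$ has the pseudo SSM-property.*

*Proof.* (i) ⇒ (ii): Let $X\neq0$ be hermitian and let $Y=AX+XA^*$ satisfy $XY=YX\le0$. Then
$$AX^2=YX-XA^*X=X(Y-A^*X),$$
so $A$ maps $R(X^2)=R(X)$ into itself. By Lemma 2.3, we may assume that $X$ is invertible. Now
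$$YX^{-1}=X^{-1}(XY)X^{-1}\le0,\qquad tr(YX^{-1})=tr(A+XA^*X^{-1})=2\,\mathrm{Re}\,tr(A)\ge0.$$
A negative semidefinite matrix with nonnegative trace is zero. Hence $Y=0$.

(ii) ⇒ (iii) is Lemma 2.2, (iii) ⇒ (iv) is immediate, and (iv) ⇒ (i) is Lemma 2.4. □

We turn to the Stein transformation. Statements (i)–(iv) below form [5, Theorem 3.16]. Statement (v) comes at no extra cost.

**Theorem 3.2.** *Suppose that $S_A^\#$ exists. Then the following are equivalent:*

*(i) $A$ is generalized Schur stable.*
*(ii) $S_A$ has the pseudo Jordan w-P property.*
*(iii) $S_A$ has the pseudo w-P property.*
*(iv) $S_A$ has the $P_\#$-property.*
*(v) $S_A$ has the pseudo SSM-property.*

*Proof.* (i) ⇒ (ii): Let $X\ne0$ be hermitian, put $Z=AXA^*$ and $Y=X-Z$, and suppose that $XY+YX\le0$. Then
$$Z^2=X^2+Y^2-(XY+YX)\ \ge\ X^2+Y^2\ \ge\ X^2.\tag{1}$$
So $N(Z)\subseteq N(X)$, and hence $R(X)\subseteq R(Z)\subseteq AR(X)$. Comparing dimensions gives $AR(X)=R(X)$. By Lemma 2.3, we may assume that $X$ is invertible. By (1), all eigenvalues of the hermitian matrix $X^{-1}Z^2X^{-1}$ are at least $1$. Their product is $|\det A|^4\le1$, so all of them equal $1$. Thus $Z^2=X^2$, and (1) gives $Y=0$.

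(ii) ⇒ (iii) and (iv) ⇒ (v) are immediate, (iii) ⇒ (iv) is Lemma 2.2, and (v) ⇒ (i) is Lemma 2.4. □

**Remark 3.3.** Neither proof of (i) ⇒ (ii) uses $X\in R(L)$, and the group inverse enters only through Lemma 2.2. Hence the following hold for every $A$.

- For $L_A$, the w-P and pseudo w-P properties are each equivalent to semipositive stability of $A$.
- For $S_A$, the w-P and Jordan w-P properties and their pseudo versions are each equivalent to $\rho(A)\le1$.

In particular, the above proofs also establish the two theorems of Tao that are quoted in [5].

In [5, Remark 3.15] it is asked whether the pseudo Jordan w-P and pseudo w-P properties agree for $L_A$. They do not. (For the unrestricted properties, a separating example is due to Tao.)

**Example 3.4.** Let $A=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Its eigenvalues are $\pm i$, so $L_A$ has the pseudo w-P property by Remark 3.3. For $X=\mathrm{diag}(1,-1)$ we get $Y=L_A(X)=\begin{pmatrix}0&2\\2&0\end{pmatrix}$ and $L_A(Y)=-4X$. Thus $X\in R(L_A)$ and $XY+YX=0$, but $Y\ne0$.

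## 4. $Z$-TRANSFORMATIONS

A linear map $L:V\to V$ is a *$Z$-transformation* [3] if $\langle L(X),U\rangle\le0$ whenever $X,U\ge0$ and $\langle X,U\rangle=0$. Both $L_A$ and $S_A$ are of this type. The next result is [5, Theorem 3.19]. In place of the appeal to [6], we use the classical device of replacing a minimizer of the Rayleigh quotient by its modulus.

**Theorem 4.1.** *A self-adjoint $Z$-transformation $L$ has the $P_\#$-property if and only if it has the pseudo SSM-property.*

*Proof.* Only the "if" part needs an argument. Let $\lambda$ be the least eigenvalue of $L$. Write a corresponding eigenvector as $U=U_+-U_-$, with $U_\pm\ge0$ and $\langle U_+,U_-\rangle=0$. The matrix $W=U_++U_-\ge 0$ has the same norm as $U$, and
$$\langle L(W),W\rangle=\langle L(U),U\rangle+4\langle L(U_+),U_-\rangle\le\lambda\|W\|^2.$$
So $W$ minimizes the Rayleigh quotient, and $L(W)=\lambda W$. If $\lambda<0$, then $W$ violates the pseudo SSM-property. Hence $\lambda\ge0$, and $L$ is positive definite on $R(L)$. If $X\in R(L)$ and $XL(X)\le0$, then $\langle X,L(X)\rangle\le0$, and so $X=0$. □

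One might hope to deduce Theorems 3.1, 3.2 and 4.1 together from the $Z$-property alone. The following example rules this out.

**Example 4.2.** Let $n=4$. Put $g=\frac14(5,-3)^T$, $h=\frac14(3,-5)^T$, $f_1=(1,1,0,0)^T$ and $f_2=(0,0,1,1)^T$. Define
$$G_1=gg^T\oplus hh^T,\qquad G_2=hh^T\oplus gg^T,$$
$$\Phi(X)=(f_1^TXf_1)G_1+(f_2^TXf_2)G_2,\qquad L=I-\Phi.$$
Since $\Phi$ preserves positive semidefiniteness, $L$ is a $Z$-transformation. We have $f_i^TG_jf_i=\frac14$ for all $i,j$, which gives $\Phi^3=\frac12\Phi^2$. So $\Phi^k\to0$, and the eigenvalues of $L$ lie in $\{\frac12,1\}$. In particular, $L$ is invertible.

The map $L$ has the pseudo SSM-property. Indeed, let $X\ge0$ and $Y=L(X)$ satisfy $XY=YX\le0$. Let $v$ be a common unit eigenvector, with $Xv=xv$ and $Yv=yv$. If $x>0$, then $y\le0$. If $x=0$, then $y=-v^*\Phi(X)v\le0$. Hence $Y\le0$. This gives $0\le X\le\Phi(X)\le\Phi^2(X)\le\cdots$, and so $X=0$.

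However, $L$ does not have the $P_\#$-property. For $X=\mathrm{diag}(1,0,-1,0)\in R(L)$, we have
$$\Phi(X)=G_1-G_2=\mathrm{diag}(1,-1,-1,1),\qquad L(X)=\mathrm{diag}(0,1,0,-1).$$
Thus $XL(X)=L(X)X=0$, although $X\neq0$.

**Remark 4.3.** Example 4.2 shows that self-adjointness cannot be omitted from Theorem 4.1. It also shows that a $Z$-transformation on $S^4$ or $H^4$ with only positive eigenvalues can fail the P-property. The P-property of positive stable $Z$-transformations is studied in [3] and, as I recall, conjectured in [4]. I know of no earlier counterexample.
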